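# Optimality of Thompson Sampling for Pareto Bandits with Infinite Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling (TS) is known to attain the asymptotic regret bound for Pareto bandits whose shape parameters exceed one. When a shape is at most one, the mean is infinite and the usual regret is undefined, although some policies still collect far more than others. In this paper, we evaluate a policy by the expected logarithm of its total reward, and we determine the optimal regret, with its constant, on both sides of this boundary. For finite means we recover the known bound. When infinite-mean arms share the heaviest tail, we find that logarithmic regret is impossible, and that the optimal order among locally uniformly convergent policies is $\log^3T$. The existing TS policy attains the bound in the absence of such ties, but its regret can be linear in their presence. Changing only the rule that ranks its posterior samples makes it optimal in both cases. Finally, we show that the minimax regret is of order $\sqrt{KT}\log T$, with no restriction on the scale parameters.

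## 1 Introduction

In the stochastic multi-armed bandit problem, an agent repeatedly chooses one of $K$ unknown distributions and receives a draw from it. Performance over $T$ rounds is normally measured by the expected total reward. The best possible regret is then logarithmic in $T$, with a constant identified by Lai and Robbins (1985) and Burnetas and Katehakis (1996).

Thompson sampling (Thompson, 1933) attains this constant in several multiparameter models if its prior is chosen with care (Honda and Takemura, 2014; Lee, Chiang and Sugiyama, 2024). Lee, Honda, Chiang and Sugiyama (2023) established this for Pareto rewards with unknown scale $\kappa$ and shape $\alpha$. Their policy, STS, has a special branch: if a sampled shape is at most one, so that the sampled mean is infinite, it plays the arm with the smallest sampled shape. Their analysis assumes that all true shapes exceed one, because the gaps are otherwise undefined.

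The policy itself needs no such assumption. We therefore ask whether this branch is right when the means really are infinite, and what the best possible performance is in that case.

Following Bernoulli's (1738) treatment of the St. Petersburg game, we evaluate the total reward by its expected logarithm. This criterion is finite for all Pareto arms, and the resulting regret does not depend on the unit of reward. The answer turns out to depend on whether the heaviest tail belongs to one arm or to several. For example, suppose that all arms have the same unknown shape $\alpha<1$ and that arm 1 has the largest scale. The optimal regret, in the sense of Section 2.2, is then

$$
(1+o(1))\sum_{a\ne1}\frac{2\,\big(1-(\kappa_a/\kappa_1)^{\alpha}\big)}{\alpha^3\log^2(\kappa_1/\kappa_a)}\,\log^3T ,
$$

whereas STS loses a constant fraction of the reward. We make three contributions:

- We extend the asymptotic lower bound to all positive shapes, including the critical shape $\alpha=1$, and attain it with a TS policy.
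- We show that STS attains this bound when no infinite-mean arms tie for the heaviest tail, and that it can have linear regret otherwise.
- We determine the minimax regret over a class that contains infinite-mean arms and arbitrary scales.

Section 2 defines the regret and gives the lower bound. Section 3 describes the policies, and Section 4 states their guarantees. Section 5 outlines the analysis, and the appendices contain the complete proofs.

## 2 Preliminaries

In this section, we formulate the problem without reference to means and state its problem-dependent lower bound.

### 2.1 Notations

We write $\sigma=1/\alpha$ and $\theta=(\kappa,\sigma)\in(0,\infty)^2$. A Pareto reward is $X=\kappa e^{\sigma E}$, where $E$ is standard exponential. Its mean $\mu$ is $\kappa/(1-\sigma)$ if $\sigma<1$, and is infinite otherwise. An instance is $\nu=(\theta_1,\dots,\theta_K)$ with $K\ge2$.

The $n$-th play of arm $a$ returns $r_{a,n}$, and $R_{a,n}=r_{a,1}+\dots+r_{a,n}$. The arm played in round $t$ is $j(t)$, and $S_t$ is the total reward after $t$ rounds. We let $N_a(t)$ count the plays of $a$ before round $t$, and put $N_a=N_a(T+1)$ and $M=T-N_1$. Policies may know $T$.

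For independent rewards $X_i$ with parameter $\theta$, let

$$V_n(\theta)=\mathbb E\log(X_1+\dots+X_n)=\log\kappa+v_n(\sigma).$$

We define the regret by

$$\mathrm{Reg}(T)=T\Big(\max_aV_T(\theta_a)-\mathbb E\log S_T\Big).\tag{1}$$

Thus the geometric mean of $S_T$ is $e^{-\mathrm{Reg}(T)/T}$ times that obtained from the best single arm.

We use the functions $h(z)=z-1-\log z$ and $\varphi(x)=\int_0^1e^{xu}\,du=(e^x-1)/x$. The truncated mean is $m_\theta(y)=\mathbb E\min(X,y)$. For $y\ge\kappa$ it equals

$$m_\theta(y)=\kappa\big[1+u\,\varphi((1-\alpha)u)\big],\qquad u=\log(y/\kappa).\tag{2}$$

A subscript $a$ stands for $\theta_a$. The next lemma describes the change in $v_n$ at $\sigma=1$. It is proved in Appendix A by the classical truncation method (Feller, 1945).

**Lemma 1.**

1. The function $v_n$ is convex, and $1\le v_n'\le1+\log n$.
2. If $\sigma<1$, then $V_n(\theta)-\log n\to\log\mu$.
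3. If $\sigma\ge1$, then $v_n(\sigma+x/\log n)-v_n(\sigma)\to g_\sigma(x)$ for every real $x$. Here $g_\sigma(x)=x$ for $\sigma>1$, and $g_1=\log\varphi$.

Each $g_\sigma$ is an increasing bijection of $\mathbb R$. It follows that $v_n(\sigma)-v_n(s)\to\infty$ whenever $\sigma\ge1$ and $s<\sigma$.

### 2.2 Asymptotic lower bound

We call an instance *regular* if, after relabeling, each arm $a\ne1$ has one of the types below. This excludes only instances in which two best arms have the same finite mean or the same law. The values of $\rho_a=\lim_{y\to\infty}m_a(y)/m_1(y)$ follow from (2).

| Type | Condition | $\rho_a$ | $n_a^*(T)$ |
|---|---|---|---|
| finite | $\mu_a<\mu_1<\infty$ | $\mu_a/\mu_1$ | $\log T/h(\sigma_a/s_a)$, where $s_a=1-\kappa_a/\mu_1$ |
| light | $\sigma_1\ge1,\ \sigma_a<\sigma_1$ | $0$ | $\log T/h(\sigma_a/s_a)$, where $s_a=\sigma_1$ |
| tied | $\sigma_a=\sigma_1\ge1,\ \kappa_a<\kappa_1$ | $(\kappa_a/\kappa_1)^{\alpha_1}$ | $2\sigma_1^2\log^3T/x_a^2$, where $g_{\sigma_1}(x_a)=\log(\kappa_1/\kappa_a)$ |

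By Lemma 1, arm 1 maximizes $V_T$ for all large $T$. Define

$$\mathrm{Reg}^*(T)=\max(1,\sigma_1)\sum_{a\ne1}(1-\rho_a)\,n_a^*(T).$$

When the means are finite, $\mu_1\mathrm{Reg}^*(T)$ is exactly the bound computed by Lee et al. (2023).

An instance is *$\delta$-separated at $T$* if the value $V_T$ of one arm exceeds that of every other arm by at least $\delta$. For $\lambda\in(0,1]$, a policy is *$\lambda$-convergent* if it has the following property. For every compact set of instances, all $\delta,\gamma>0$ and all large $T$, its regret is at most $T^{1-\lambda+\gamma}$ on every instance in the set that is $\delta$-separated at $T$. The case $\lambda=1$ is the locally uniform version of the usual requirement of subpolynomial regret.

**Theorem 2.** On every regular instance, a $\lambda$-convergent policy satisfies

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\mathrm{Reg}^*(T)}\ge\lambda .$$

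Suppose instead only that $\mathrm{Reg}(T)=o(T^\gamma)$ for each fixed regular instance and each $\gamma>0$. Then $\mathrm{Reg}(T)/\log T\to\infty$ on every regular instance with a tied arm.

In particular, any worst-case guarantee of order $T^{1-\lambda}$ forces regret $\Omega(\log^3T)$ at a tie.

### 2.3 Relation with other heavy-tailed models

Heavy-tailed bandits are usually studied under a bound on a moment of order greater than one (Bubeck, Cesa-Bianchi and Lugosi, 2013; Agrawal, Juneja and Koolen, 2021). The closest work that allows infinite means is Cowan and Katehakis (2015). They rank arms, including Pareto arms, by a fixed score chosen by the user, and obtain sharp logarithmic bounds on the number of plays of lower-ranked arms. Our criterion concerns the reward actually collected. As a result, the ranking depends on $T$, and the cost of a play has to be derived.

A related dependence on $T$ occurs in extreme bandits, where only the largest reward counts. Carpentier and Valko (2014) rank arms by an optimistic estimate of their expected maximum at the horizon. Achab et al. (2017) refine that analysis for finite means and a unique heaviest tail. Baudry, Russac and Kaufmann (2022) allow equal tail indices by exploring for more than logarithmically many rounds. Nishihara, Lopez-Paz and Bottou (2016) discuss the best single arm as a benchmark for such nonadditive objectives. To our knowledge, sharp regret bounds for the total reward of infinite-mean arms have not been obtained before.

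## 3 Thompson sampling and logarithmic utility

We keep the priors $\alpha^{-k}/\kappa$ and the sampler of Lee et al. (2023). Throughout, $k\ge2$ is a fixed integer.

### 3.1 Sampling procedure

Each arm is first played $\bar n=k+1$ times. After $n$ plays of arm $a$, put

$$\hat\kappa_{a,n}=\min_{i\le n}r_{a,i},\qquad Y_{a,n}=\sum_{i\le n}\log(r_{a,i}/\hat\kappa_{a,n}).$$

Let $G_d$ denote a gamma variable with shape $d$ and rate one. Then $Y_{a,n}/\sigma_a$ is distributed as $G_{n-1}$. A posterior draw is

$$\tilde\sigma=Y_{a,n}/G_{n-k},\qquad\tilde\kappa=\hat\kappa_{a,n}\,e^{-\tilde\sigma E/n},\tag{3}$$

with fresh independent $G_{n-k}$ and $E$. In each round, the agent draws once for every arm and plays the arm whose draw has the largest index $I$. We consider two indices.

- **STS** uses $I=\mu/(1+\mu)$ when $\sigma<1$, and $I=\sigma$ when $\sigma\ge1$. This is a restatement of the policy of Lee et al. (2023).
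- **STS-L**, for *logarithmic* utility, uses $I=V_T$.

STS-L plays the arm that would be best over the horizon if the draws were the true parameters. It needs only the one-variable function $v_T$.

For both indices, $I$ is nondecreasing in $\kappa$, and $\sigma\mapsto I(\kappa e^{-\eta\sigma},\sigma)$ is nondecreasing for $0\le\eta\le1$. For STS-L this follows from $v_T'\ge1$.

### 3.2 Interpretation of the cubic logarithm

For $\sigma>1$, the total reward of an arm is of order $\kappa T^\sigma$. A constant advantage in scale is therefore worth a constant fraction of the reward, and STS ignores this advantage.

However, the same advantage is reversed by a change of order $1/\log T$ in $\sigma$. Such a change produces a KL divergence of order $1/\log^2T$ per observation. Ruling it out with error probability about $1/T$ takes order $\log^3T$ observations.

## 4 Main results

We first show that STS-L attains the lower bound for all three types of arms.

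**Theorem 3.** STS-L is $1$-convergent. On every regular instance, it satisfies

$$\lim_{T\to\infty}\mathrm{Reg}(T)/\mathrm{Reg}^*(T)=1 .$$

**Remark 1.** Local uniformity is what determines the power of the logarithm. Appendix C also covers the index $V_H$ for any $H=H(T)\le T$ that tends to infinity. In the resulting upper bound, the tied terms of $\mathrm{Reg}^*(T)$ are multiplied by $(\log H/\log T)^2$. Hence the second statement of Theorem 2 cannot be strengthened to any specific rate.

The next theorem answers our question about the infinite-mean branch of STS.

**Theorem 4.**

1. On a regular instance with no tied arm, STS satisfies $\mathrm{Reg}(T)\le(1+o(1))\mathrm{Reg}^*(T)$.
2. On a regular instance whose arms all have the same shape $\alpha<1$, STS satisfies $\liminf_{T\to\infty}\mathrm{Reg}(T)/T>0$.

Our last result requires neither regularity nor separation.

**Theorem 5.** There are universal constants $c,C,T_0>0$ with the following properties.

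1. If $T\ge100K$, a policy that knows only $K$ and $T$ satisfies, on every instance,
$$\mathrm{Reg}(T)\le C\big(1+\max_a\sigma_a\big)\sqrt{KT}\log T .$$
2. If $T\ge\max(T_0,K\log^2T)$, every policy has $\mathrm{Reg}(T)\ge c\sqrt{KT}\log T$ on some instance with all $\kappa_a=1$ and all $\alpha_a\in[1,2]$.

For any fixed $\alpha_0\le1$, the minimax regret over all shapes at least $\alpha_0$ and all scales is therefore of order $\sqrt{KT}\log T$ in this range of $T$. The upper bound uses a separate optimistic policy that takes its current wealth into account (Appendix E).

## 5 Proof outline of optimal results

The regret (1) is not a sum of gaps, and a single reward can account for much of $S_T$. We first decompose it by replacing rewards one at a time, as in Lindeberg's method. The value of one more reward at wealth $y$ is

$$\ell_\theta(y)=\mathbb E\log(1+X/y)=\int_0^\infty\frac{m_\theta(x)}{(x+y)^2}\,dx .\tag{4}$$

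Let $Z_t$ be $S_{t-1}$ plus the next $T-t$ unused rewards of arm 1. These unused rewards are independent of the past and of $j(t)$. Telescoping gives, for $T\ge2$,

$$V_T(\theta_1)-\mathbb E\log S_T=\sum_{t=1}^T\mathbb E\big[\ell_1(Z_t)-\ell_{j(t)}(Z_t)\big].\tag{5}$$

**Lemma 6.** Let $R_n$ be a sum of $n$ independent rewards with parameter $\theta$.

1. We have $\mathbb P(R_n\le y)\le\exp(1-nm_\theta(y)/(2y))$. Under any policy, $\mathbb P(S_T>y)\le T\max_am_a(y)/y$.
2. We have $\mathbb P(n\ell_\theta(R_n)\ge u)\le\exp(1-u/(2+2\sigma))$. Hence the variables $n\ell_\theta(R_n)$ are uniformly integrable, with means at most $4(1+\sigma)$.
3. As $n\to\infty$, $\mathbb E[n\ell_\theta(R_n)]\to\max(1,\sigma)$.
4. On a regular instance, $\ell_a(y)/\ell_1(y)\to\rho_a$ as $y\to\infty$.

Since $Z_t\ge(T-1)\kappa_{\min}$, where $\kappa_{\min}=\min_a\kappa_a$, every policy satisfies on a regular instance

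$$\mathrm{Reg}(T)=\sum_{a\ne1}(1-\rho_a+o(1))\,\mathbb EQ_a,\qquad Q_a=\sum_{t=1}^T\mathbb 1[j(t)=a]\,T\ell_1(Z_t).\tag{6}$$

To count the plays of TS, we generate in advance a draw (3) for every arm, count $n$ and round $t$. Fix $a\ne1$, and choose $0<\epsilon\le\eta\le1/2$ and $s>0$ such that

$$z:=\frac{(1+\epsilon)\sigma_a}{s}<1,\qquad I(\kappa_ae^{\eta\sigma_a},s)<I\big(\kappa_1e^{-\eta\sigma_1},(1-\epsilon)\sigma_1\big).\tag{7}$$

At count $n$, a draw of arm 1 is *good* if $\tilde\sigma\ge(1-\epsilon)\sigma_1$ and $E\le\eta n$. A draw of arm $a$ is *small* if $\tilde\sigma\le s$ and $\hat\kappa_{a,n}\le\kappa_ae^{\eta\sigma_a}$.

Let $O_a$ be $\bar n$ plus the number of counts $n\in[\bar n,T]$ at which at least one of the $T$ draws of arm $a$ is not small. Let $U_a$ count the rounds in which $a$ is played with a small draw. Then $N_a\le O_a+U_a$.

**Lemma 7.** Assume (7). For a constant $C$ depending only on $k$ and $\eta$, the following hold.

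1. $\mathbb EO_a\le(1+\log T)/h(z)+C\epsilon^{-2}$.
2. Let $p_n$ be the probability, given $r_{1,1},\dots,r_{1,n}$, that a draw at count $n$ is good. Given all rewards, the contributions to $U_a$ from the rounds with $N_1(t)=n$ are jointly dominated by independent geometric variables with means $1/p_n-1$. Moreover,
$$\Gamma_a:=\sum_{n\ge\bar n}\mathbb E[1/p_n-1]\le C\epsilon^{-2}\log(1/\epsilon).$$
3. A given draw at count $n$ fails to be good (for arm 1) or small (for arm $a$) with probability at most $C\exp\big(-(n-k)\min\{\epsilon^2/4,h(z)\}\big)$.

The dependence on $\epsilon$ in part 2 matters. At a tie, $\epsilon$ is of order $1/\log T$, so a bound of order $\epsilon^{-3}$ would affect the leading term.

The lower bounds use instances that vary with $T$, and there the terms of (5) can be negative. The following lemma handles this case.

**Lemma 8.** Suppose that $m_a(y)\le(1-c)m_b(y)$ for all $a\ne b$ and all $y\ge y_0$, where $0<c<1$. Put $y_1=4y_0/c$, and assume $\Lambda:=Tm_b(y_1)/y_1\ge1$. For $p\in(0,1/2]$, let $y_2$ solve $Tm_b(y_2)/y_2=p$. Then every policy satisfies $\mathbb P(S_T>y_2)\le p$ and

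$$\mathrm{Reg}(T)\ge\frac{cp}{16}\,\mathbb E\big[(T-N_b)\mathbb 1[S_T\le y_2]\big]-Te^{1-\Lambda/2}\log_+\frac{y_1}{T\kappa_b}.$$

If $y_1\le T\kappa_b$, then $\Lambda\ge1$ holds automatically and the last term vanishes. On a fixed regular instance, this is the case for $b=1$, constant $c$ and $y_0$, and all large $T$.

## 6 Conclusion

We studied the total reward of Pareto bandits without assuming finite means. Ranking infinite-mean arms by their sampled shapes attains the lower bound when one tail is strictly heaviest. When the heaviest tail is shared, the scales must also be used, and TS then attains the optimal constant in front of $\log^3T$.

Our benchmark is the best single arm, and both new policies use the horizon. We have not determined whether one policy can satisfy Theorems 3 and 5 simultaneously.

## A Proofs of Lemmas 1 and 6

### A.1 Proof of Lemma 1

**Part 1.** The function $\log\sum_ie^{\sigma E_i}$ is convex in $\sigma$, and its derivative is a weighted average of the $E_i$. The expected derivative equals 1 at $\sigma=0$. It never exceeds $\mathbb E\max_iE_i$, which lies in $[\log n,1+\log n]$.

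**Part 2.** Jensen's inequality gives the upper bound. The sample mean is at least $\kappa$, so the law of large numbers and Fatou's lemma give the lower bound.

**Part 3, $\sigma>1$.** For $0<q<1$,

$$\max_ie^{\sigma E_i}\le\sum_ie^{\sigma E_i}\le\Big(\sum_ie^{qE_i}\Big)^{\sigma/q}.$$

Hence $\sigma\log n\le v_n(\sigma)\le(\sigma/q)v_n(q)$. Using part 2 and letting $q\uparrow1$ gives $v_n(\sigma)/\log n\to\sigma$ on $(1,\infty)$. By convexity, $v_n'/\log n\to1$ locally uniformly there, which proves the claim.

**Part 3, $\sigma=1$.** Put $L=\log n$ and $s=1+x/L$, and define

$$A=\frac{\sum_ie^{s\min(E_i,L)}}{nL\varphi(x)},\qquad B=\frac{\sum_ie^{sE_i}\mathbb 1[E_i>L]}{nL\varphi(x)}.$$

Each term in the numerator of $A$ has mean $L\varphi(x)+e^x$ and second moment $O(n)$. Thus $\mathbb EA\to1$ and $\operatorname{Var}A=O(L^{-2})$. Since $A\ge1/(L\varphi(x))$, Chebyshev's inequality gives $\liminf\mathbb E\log A\ge0$.

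Subadditivity of the cube root and memorylessness give $\mathbb EB^{1/3}=O(L^{-1/3})$. Therefore

$$\mathbb E\log(A+B)\le3\log\big((\mathbb EA)^{1/3}+\mathbb EB^{1/3}\big)\to0 .$$

The ratio $\sum_ie^{sE_i}/(nL\varphi(x))$ lies between $A$ and $A+B$, so $v_n(s)-\log(nL)\to\log\varphi(x)$. Subtracting the case $x=0$ finishes the proof. ∎

### A.2 Proof of Lemma 6

**Part 1.** For the first bound, use $\mathbb P(R_n\le y)\le e\,(\mathbb Ee^{-X/y})^n$ and $1-e^{-u}\ge\min(u,1)/2$. For the second, note that if $S_T>y$, then the rewards truncated at $y$ sum to at least $y$. Markov's inequality now applies.

**Part 2.** For $y\ge\kappa$,

$$\ell_\theta(y)=\int_0^\infty\frac{\mathbb P(X>x)}{x+y}\,dx\le\frac{m_\theta(y)}y+\sigma\,\mathbb P(X>y)\le(1+\sigma)\frac{m_\theta(y)}y .$$

Hence $\mathbb P(R_n\le y)\le\exp(1-n\ell_\theta(y)/(2+2\sigma))$. This bound is trivial for $y<\kappa$. The claim follows because $\ell_\theta$ is a decreasing bijection of $(0,\infty)$.

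**Part 3.** Let $\psi(\omega)=\mathbb Ee^{-\omega X}$. We use the identity

$$\log y=\int_0^\infty(e^{-\omega}-e^{-\omega y})\,\frac{d\omega}\omega\tag{8}$$

and substitute $u=\psi(\omega)$ to obtain

$$\mathbb E\ell_\theta(R_n)=\int_0^\infty\psi^n(1-\psi)\frac{d\omega}\omega=\int_0^1u^nq(u)\,du,\qquad q(\psi(\omega))=\frac{1-\psi(\omega)}{-\omega\psi'(\omega)} .$$

By (2), $m_\theta$ is regularly varying at infinity with index $\beta=(1-\alpha)_+$. Karamata's theorem (Bingham, Goldie and Teugels, 1987, §1.7) gives, as $\omega\downarrow0$,

$$1-\psi(\omega)=\omega\int_0^\infty e^{-\omega x}\,dm_\theta(x)\sim\Gamma(1+\beta)\,\omega\,m_\theta(1/\omega).$$

Thus $1-\psi$ is regularly varying at zero with index $\min(1,\alpha)$. Its derivative is monotone, so the monotone density theorem (same section) gives $-\omega\psi'/(1-\psi)\to\min(1,\alpha)$. Hence $q(1-)=\max(1,\sigma)$. Since $\int_0^1uq(u)\,du<\infty$ by part 2, we conclude that $n\int_0^1u^nq(u)\,du\to\max(1,\sigma)$.

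**Part 4.** In (4), any bounded range of $x$ contributes $O(y^{-2})$, while $\ell_1(y)\ge m_1(y)/(2y)$. The claim therefore follows from $m_a(x)/m_1(x)\to\rho_a$. ∎

## B Proof of Lemma 7

**Draws of arm $a$.** Put $l=n-k$. We have $\mathbb P(\hat\kappa_{a,n}>\kappa_ae^{\eta\sigma_a})=e^{-\eta n}$. Chernoff's bound gives

$$\mathbb P\big(Y_{a,n}>(1+\epsilon)\sigma_al\big)\le(1+\epsilon)^{n-1}e^{-\epsilon l}\le2^ke^{-l\epsilon^2/4}.$$

Outside these two events, a draw that is not small has $G_l<zl$. This has probability at most $e^{-lh(z)}$, which proves part 3 for arm $a$. Part 1 follows by summing over $n$, since

$$\sum_{l\ge1}\min(1,Te^{-lh(z)})\le(1+\log T)/h(z).$$

**Domination of $U_a$.** We use the waiting-time argument of Agrawal and Goyal (2017) and Honda and Takemura (2014). By the monotonicity properties of $I$, a small draw has index at most $I(\kappa_ae^{\eta\sigma_a},s)$. A good draw has index at least $I^*:=I(\kappa_1e^{-\eta\sigma_1},(1-\epsilon)\sigma_1)$.

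Call a round *open* if all arms other than arm 1 have index below $I^*$. By (7), every round counted by $U_a$ is open. Whether a round is open does not depend on the current draw of arm 1, and arm 1 is played in an open round whenever that draw is good. Thus the contribution to $U_a$ at count $n$ is at most the number of failures before the first success in independent trials with success probability $p_n$. Different counts use independent trials.

**The bound on $\Gamma_a$.** Let $F_d$ and $f_d$ be the distribution function and density of $G_d$. Put $d=n-2\ge1$, $r=1-\epsilon$ and $\xi=Y_{1,n}/(r\sigma_1)$. Since $k\ge2$, we have $p_n\ge(1-e^{-\eta n})F_d(\xi)$. Therefore

$$\frac1{p_n}-1\le\frac1{1-e^{-\eta}}\left(\frac{1-F_d(\xi)}{F_d(\xi)}+e^{-\eta n}\right).\tag{9}$$

Let $G_d'$ be an independent copy of $G_d$. Chernoff's bound with parameter $\epsilon/(2r)$ gives

$$\mathbb E[1-F_d(\xi)]\le\mathbb P(rG_d>G_d')\le\big(4r/(1+r)^2\big)^d\le e^{-d\epsilon^2/4}.$$

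This proves part 3 for arm 1. The median of a gamma variable is below its mean, so $F_d(d)\ge1/2$. Hence the event $\{\xi>d\}$ contributes at most $2e^{-d\epsilon^2/4}$ to $\mathbb E[(1-F_d(\xi))/F_d(\xi)]$.

For $y\le d$, let $\Pi$ be Poisson with mean $y$. Then $f_{d+1}(y)=\mathbb P(\Pi=d)$ and $F_d(y)=\mathbb P(\Pi\ge d)$. The identity $\mathbb E[(\Pi-y)\mathbb 1[\Pi\ge d]]=d\,\mathbb P(\Pi=d)$ gives

$$\frac{f_{d+1}(y)}{F_d(y)}=\frac{d-y+\mathbb E[\Pi-d\mid\Pi\ge d]}d\le\frac{d-y+\sqrt d}d .$$

For the inequality, the conditional expectation increases with $y$ by the monotone likelihood ratio property. At $y=d$ it is at most $2\mathbb E(\Pi-d)_+=\mathbb E|\Pi-d|\le\sqrt d$.

The density of $\xi$ is $r^{d+1}e^{\epsilon y}f_{d+1}(y)$. Hence the event $\{\xi\le d\}$ contributes at most

$$r^d\int_0^de^{\epsilon y}\,\frac{d-y+\sqrt d}d\,dy\le e^{-d\epsilon^2/2}\left(\frac1{d\epsilon^2}+\frac1{\epsilon\sqrt d}\right).$$

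Summing the two contributions over $d\ge1$ gives $O(\epsilon^{-2}\log(1/\epsilon))$. Together with (9), this proves part 2. ∎

## C Proofs of Theorems 3 and 4(1)

We prove the upper bounds and the $1$-convergence of STS-L. The matching lower bound in Theorem 3 then follows from Theorem 2.

One estimate is used twice. Suppose that each event $\mathcal L_t$ is determined before round $t$ and is contained in a fixed event $\mathcal L$. The $T-t$ unused rewards in $Z_t$ are independent of $\mathcal L_t$, so Lemma 6(2) gives

$$\sum_{t=1}^T\mathbb E\big[\mathbb 1_{\mathcal L_t}T\ell_1(Z_t)\big]\le T\,\mathbb P(\mathcal L)\Big(\ell_1(\kappa_{\min})+\sum_{q=1}^{T-1}\frac{4(1+\sigma_1)}q\Big)=O(T\log T)\,\mathbb P(\mathcal L).\tag{10}$$

### C.1 Choice of parameters

Fix a regular instance and $\zeta\in(0,1/4)$. We treat the index $V_H$, where $H\le T$ and $H\to\infty$. When there is no tied arm, we also treat the index of STS. Put $n_a^H=n_a^*(T)(\log H/\log T)^2$ for tied arms, and $n_a^H=n_a^*(T)$ for the others.

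For each $a\ne1$, we choose parameters so that, for large $T$, condition (7) holds and

$$\mathbb EO_a\le(1+\zeta)n_a^H,\qquad\Gamma_a=o(n_a^H).\tag{11}$$

**Arms that are not tied.** Fix $s\in(\sigma_a,s_a)$, and let $\epsilon=\eta$ be a small constant. For either index, (7) follows from Lemma 1 and the following observations.

- If $\sigma_1<1$, the two means compared in (7) approach $\kappa_a/(1-s)$ and $\mu_1$ as $\eta\downarrow0$, and $\kappa_a/(1-s)<\mu_1$.
- If $\sigma_1=1$, the mean on the left stays bounded, while the mean on the right is $\kappa_1e^{-\eta}/\eta$.
- If $\sigma_1>1$, then $(1-\epsilon)\sigma_1>\max(1,s)$ for small $\epsilon$.

Taking $s$ close to $s_a$ and then $\eta$ small gives (11) by Lemma 7.

**Tied arms.** Fix $x\in(0,x_a)$, and put $s=\sigma_1+x/\log H$ and $\epsilon=\eta/\log H$. The difference of the two indices in (7) tends to

$$\log(\kappa_1/\kappa_a)-2\eta\sigma_1+g_{\sigma_1}(-\eta\sigma_1)-g_{\sigma_1}(x),$$

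which is positive for small $\eta$. For $\eta<x/\sigma_1$, we have $z<1$ and

$$h(z)\sim\frac{(x/\sigma_1-\eta)^2}{2\log^2H},\qquad\Gamma_a=O(\log^2H\,\log\log H).$$

Taking $x$ close to $x_a$ and then $\eta$ small gives (11).

### C.2 From plays to regret

Put $n_T=\lceil\sqrt T\rceil$. Let $\mathcal B$ be the event that, for some $a\ne1$ and some count in $[n_T,T]$, a draw of arm 1 is not good or a draw of arm $a$ is not small. Both $\epsilon^2$ and $h(z)$ are at least a constant times $1/\log^2T$. By Lemma 7(3), $\mathbb P(\mathcal B)$ therefore decays faster than every power of $T$.

Let $U$ count the rounds that contribute to some $U_a$ and have $N_1(t)<n_T$. Outside $\mathcal B$, we have $O_a\le n_T$ and $\sum_aU_a=U$.

Let $\mathcal L_t$ be the event that light arms were played more than $T/2$ times before round $t$, and put $\mathcal L=\mathcal L_{T+1}$. For large $T$, on $\mathcal L\setminus\mathcal B$ some light arm has $U_a\ge T/(3K)$. The parameters of a light arm are constants, so by Lemma 7(2) its $U_a$ is dominated by an integrable variable whose law does not depend on $T$. Hence $\mathbb P(\mathcal L)=o(1/T)$.

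For each arm $b$ that is not light, including arm 1, let $Z^{(b)}$ be the sum of the $\lfloor T/(3K)\rfloor$ rewards that follow $r_{b,n_T}$. Let $Z'$ be the sum of the $\lfloor(1-\zeta)T\rfloor$ rewards that follow $r_{1,n_T}$. For large $T$, we claim that

$$Q_a\le\mathbb 1_{\mathcal B}T^2\ell_1(\kappa_{\min})+(O_a+U)\,T\ell_1(Z')+\frac{2U}\zeta\sum_bT\ell_1(Z^{(b)})+\sum_t\mathbb 1_{\mathcal L_t}T\ell_1(Z_t).\tag{12}$$

To see this, note that $Z_t$ is a sum of $T-1$ rewards, which form an initial segment of each arm's reward sequence. Outside $\mathcal B$, there are two cases.

- If $U\le\zeta T/2$, then $N_1\ge(1-\zeta)T+n_T$. Whenever $j(t)\ne1$, the sum $Z_t$ contains at least $N_1$ rewards of arm 1. Hence $Z_t\ge Z'$.
- If $U>\zeta T/2$, then $N_a\le2U/\zeta$. Outside $\mathcal L_t$, the sum $Z_t$ contains at least $(T/2-1)/K$ rewards of some arm $b$ that is not light. Hence $Z_t\ge Z^{(b)}$.

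We now take expectations in (12). The variable $O_a$ is independent of $Z'$, and $\mathbb E[T\ell_1(Z')]\to\max(1,\sigma_1)/(1-\zeta)$ by Lemma 6(3).

By Lemma 7(2), the conditional mean of $U$ given all rewards is bounded by a function of $r_{1,1},\dots,r_{1,n_T}$ whose mean is at most $\sum_{a'}\Gamma_{a'}$. This function is independent of $Z'$ and of every $Z^{(b)}$. Moreover, $\mathbb E[T\ell_1(Z^{(b)})]=O(1)$ by Lemma 6(2) and 6(4), because $b$ is not light.

Finally, the last term in (12) has mean $o(\log T)$ by (10). Therefore

$$\mathbb EQ_a\le\Big(\frac{\max(1,\sigma_1)}{1-\zeta}+o(1)\Big)\mathbb EO_a+O\Big(\sum_{a'\ne1}\Gamma_{a'}\Big)+o(\log T).$$

Combining this with (6) and (11) and letting $\zeta\downarrow0$ proves the upper bounds in Theorem 3, Remark 1 and Theorem 4(1).

### C.3 Local uniformity of STS-L

Let the instance range over a compact set on which all $\sigma_a\le\sigma_{\max}$. Suppose that it is $\delta$-separated at $T$, with best arm 1. Take

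$$\eta=\min\{1/2,\ \delta/(7\sigma_{\max})\},\qquad\epsilon=\eta/(1+\log T),\qquad s=(1+3\epsilon)\sigma_a .$$

By Lemma 1(1), the perturbations in (7) reduce the difference of the indices by at most $6\eta\sigma_{\max}<\delta$. So (7) holds, and Lemma 7 gives $\mathbb EM=O(\log^3T)$ uniformly.

By (5), $\mathrm{Reg}(T)\le\sum_t\mathbb E[\mathbb 1[j(t)\ne1]\,T\ell_1(Z_t)]$. Consider first the rounds preceded by at most $T/2$ plays of arms other than arm 1. In these rounds, $Z_t\ge R_{1,n}$ with $n=\lceil T/2\rceil-1$. For a large constant $C$, Lemma 6(2) gives

$$\mathbb E\big(T\ell_1(R_{1,n})-C\log T\big)_+=O(1/T).$$

These rounds therefore contribute at most $C\log T\cdot\mathbb EM+O(1)$. By (10) with $\mathcal L=\{M>T/2\}$, the remaining rounds contribute $O(\log T)\,\mathbb EM$. The regret is thus $O(\log^4T)$ uniformly, and STS-L is $1$-convergent. ∎

## D Proofs of Lemma 8 and Theorems 2 and 4(2)

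### D.1 Proof of Lemma 8

The function $m_b(y)/y$ is continuous and nonincreasing, and it tends to zero. So $y_2$ exists and exceeds $y_1$. Lemma 6(1) then gives $\mathbb P(S_T>y_2)\le p$.

Let $f$ equal $\log$ on $[y_1,\infty)$, and equal the tangent to $\log$ at $y_1$ below that point. Then $f\ge\log$. Since $R_{b,T}\ge T\kappa_b$, Lemma 6(1) gives

$$\mathbb Ef(R_{b,T})-V_T(\theta_b)\le e^{1-\Lambda/2}\log_+\big(y_1/(T\kappa_b)\big).$$

It remains to bound $\mathbb Ef(R_{b,T})-\mathbb Ef(S_T)$ from below. The identity (5) holds for this difference, with arm $b$ in place of arm 1 and with $\ell_a$ replaced by

$$\ell_a^f(y)=\mathbb Ef(y+X_a)-f(y)=\int_0^\infty m_a(x)\,\frac{\mathbb 1[x+y>y_1]}{(x+y)^2}\,dx .$$

Fix $a\ne b$ and put $w=\max(y,y_1)$. We split the integral for $\ell_b^f(y)-\ell_a^f(y)$ into three ranges.

- The range $x\ge w$ contributes at least $c\,m_b(w)/(2w)$.
- The range $y_0\le x<w$ contributes a nonnegative amount.
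- The range $x<y_0$ contributes at least $-y_0m_b(w)/w^2\ge-c\,m_b(w)/(4w)$.

Hence $\ell_b^f(y)-\ell_a^f(y)\ge c\,m_b(w)/(4w)>0$. For $y\le2y_2$, this is at least $cp/(8T)$.

The unused rewards in $Z_t$ sum to at most $y_2$ with probability at least $1/2$, independently of the past and of $j(t)$. Therefore

$$\mathbb Ef(R_{b,T})-\mathbb Ef(S_T)\ge\frac{cp}{16T}\sum_t\mathbb P\big(j(t)\ne b,\ S_{t-1}\le y_2\big).$$

The lemma follows because $S_{t-1}\le S_T$. ∎

### D.2 Proof of Theorem 2

**Alternative instances.** Fix $a\ne1$, and obtain $\nu'$ by raising $\sigma_a$ to $\sigma'$. If $a$ is not tied, let $\sigma'>s_a$ be a constant. If $a$ is tied, let $\sigma'=\sigma_1+x/\log T$ with $x>x_a$. These instances lie in a compact set. By Lemma 1, there is $\delta>0$ such that they are $\delta$-separated at $T$, with best arm $a$, for all large $T$.

We check that Lemma 8 applies to $\nu'$ with $b=a$, a constant $c$, and a last term that tends to zero. This is immediate when $\sigma'$ is constant, since $\nu'$ is then a fixed regular instance.

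For a tied arm, choose $\beta<1$ with $\beta x>x_a$, and put $y_0=T^{\beta\sigma_1}$. Let $m'$ be the truncated mean of the modified arm. By (2), uniformly for $y\ge y_0$,

$$\frac{m'(y)}{m_1(y)}\ge(1-o(1))\times\begin{cases}(\kappa_a/\kappa_1)^{\alpha_1}e^{\alpha_1\beta x},&\sigma_1>1,\\[2pt](\kappa_a/\kappa_1)\,\varphi(\beta x),&\sigma_1=1.\end{cases}$$

Both constants exceed one. For large $y$, the truncated means of the remaining arms are at most $m_1(y)$, so the domination hypothesis of Lemma 8 holds. Also, $\Lambda\ge T(\kappa_a/y_1)^{1/\sigma'}=\Omega(T^{1-\beta})$, so the last term tends to zero.

**Number of plays.** We follow the change of measure of Lai and Robbins (1985). Fix $\eta\in(0,\lambda)$ and $p\in(0,1/2]$. Put

$$d=h(\sigma_a/\sigma'),\qquad n=\lfloor(\lambda-\eta)\log T/d\rfloor,\qquad\mathcal A=\{N_a\le n,\ S_T\le y_2\}.$$

Since $n=O(\log^3T)$, Lemma 8 and $\lambda$-convergence give $\mathbb P_{\nu'}(\mathcal A)\le T^{-\lambda+\eta/4}$ for large $T$.

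Under $\nu$, the log-likelihood ratio of one observation of arm $a$ has mean $d$ and variance $(1-\sigma_a/\sigma')^2\le2d$. By Kolmogorov's inequality, its first $n$ partial sums stay below $(\lambda-\eta/2)\log T$ with probability $1-O(1/\log T)$. Hence

$$\mathbb P_\nu(\mathcal A)\le T^{\lambda-\eta/2}\,\mathbb P_{\nu'}(\mathcal A)+o(1)\to0 .$$

Every arm of $\nu$ has truncated mean at most $m'(y_2)$ at level $y_2$, so $\mathbb P_\nu(S_T>y_2)\le p$. As $p$ is arbitrary, $\mathbb P_\nu(N_a\le n)\to0$.

For a tied arm, $d\sim x^2/(2\sigma_1^2\log^2T)$. Taking $\sigma'$ close to $s_a$, or $x$ close to $x_a$, we obtain for every $\eta>0$

$$\mathbb P_\nu\big(N_a\ge(\lambda-\eta)\,n_a^*(T)\big)\to1 .\tag{13}$$

**Cost of these plays.** It suffices to consider subsequences along which $\mathrm{Reg}(T)=O(\log^3T)$ on $\nu$. Lemma 8 with $b=1$ and arbitrary $p$ then gives $\mathbb P(M>\sqrt T)\to0$. On $\{M\le\sqrt T\}$,

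$$Z_t\le R_{1,T}+D,\qquad D=\sum_{b\ne1}R_{b,\lfloor\sqrt T\rfloor}.$$

Choose $y$ with $m_1(y)/y=T^{-3/4}$. Lemma 6(1) gives $\mathbb P(R_{1,T}\le y)\to0$ and, for large $T$, $\mathbb P(D>\eta y)\le KT^{-1/4}/\eta$. By concavity, $\ell_1((1+\eta)u)\ge\ell_1(u)/(1+\eta)$ for all $u>0$. Together with (13), these bounds show that, with probability tending to one,

$$Q_a\ge\frac{\lambda-\eta}{1+\eta}\,n_a^*(T)\,T\ell_1(R_{1,T}).$$

By Lemma 6(2) and 6(3), $\liminf\mathbb EQ_a/n_a^*(T)\ge\lambda\max(1,\sigma_1)$. The first statement now follows from (6).

For the second statement, use a constant $\sigma'>\sigma_1$ for the tied arm $a$, and take $\lambda=1$. The argument then involves only fixed regular instances. It gives

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\frac{\sigma_1(1-\rho_a)}{h(\sigma_1/\sigma')} .$$

Letting $\sigma'\downarrow\sigma_1$ finishes the proof. ∎

### D.3 Proof of Theorem 4(2)

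Let $\sigma>1$ be the common value of the $\sigma_a$. Consider the auxiliary policy that, after initialization, always plays the largest $\tilde\sigma$. Let $\mathcal E$ be the event that some arm draws $\tilde\sigma\ge1$ in every such round. On $\mathcal E$, this policy agrees with STS when both use the same randomness.

The statistics $Y_{a,n}$ do not depend on the scales, so the auxiliary policy and $\mathcal E$ are symmetric in the arms. Thus, for $T\ge K\bar n$,

$$\mathbb E[M\mathbb 1_{\mathcal E}]=(1-1/K)\,T\,\mathbb P(\mathcal E).$$

We show that $\mathbb P(\mathcal E)>0$. Fix $s>1$ and $u>0$ with $\sigma(1-u)>s$. Write the rewards of one arm as $\kappa e^{\sigma E_i}$. If $E_1\le u$, then for $n\ge2$,

$$Y_n-sn\ge\sigma E_2+\big[\sigma(E_3+\dots+E_n)-(\sigma u+s)n\big].$$

The bracket is almost surely bounded below over $n$. It is independent of $(E_1,E_2)$, and $E_2$ is unbounded. Hence, with positive probability, $Y_{a,n}\ge sn$ for all $a$ and all $n\ge2$.

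Condition on such rewards. In round $t$, the most played arm has a count $n\ge(t-1)/K$. It draws $\tilde\sigma<1$ with probability at most $\mathbb P(G_n>sn)\le e^{-(t-1)h(s)/K}$. Since $\prod_{t\ge2}(1-e^{-(t-1)h(s)/K})>0$, we get $\mathbb P(\mathcal E)>0$.

Apply Lemma 8 with $b=1$ and $p=\mathbb P(\mathcal E)/4$. Then $\mathbb E[M\mathbb 1[S_T\le y_2]]\ge2pT-pT$, so $\mathrm{Reg}(T)\ge cp^2T/16$ for large $T$. ∎

## E Proof of Theorem 5

### E.1 Upper bound

**The policy.** For $q$ independent rewards with parameter $\theta$, let

$$W_q(x,\theta)=\mathbb E\log(x+X_1+\dots+X_q).$$

Put $J=T/K$, $n_0=\lceil\sqrt J\rceil$ and $b_n=J^{1/4}n^{-3/4}$, and define the optimistic parameter

$$\theta_{a,n}^+=\big(\hat\kappa_{a,n},\ (1+b_n)Y_{a,n}/n\big).$$

The policy has three stages.

1. Play each arm $n_0$ times. Independently, draw $\tau$ uniformly from $\mathcal T=\{Kn_0+1,\dots,\lfloor T/2\rfloor\}$.
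2. In each round $Kn_0<t\le\tau$, play an arm that maximizes $W_{T-t+1}(S_{t-1},\theta^+_{a,N_a(t)})$.
3. After round $\tau$, keep playing $j(\tau)$.

The scaling of the bonus by $T/K$ follows Audibert and Bubeck (2009). The random commitment is the usual conversion from cumulative to simple regret (Bubeck, Munos and Stoltz, 2009). Since $T\ge100K$, we have $|\mathcal T|\ge T/4$.

**Reduction to a sum of gaps.** Let arm 1 maximize $V_T$. For the analysis, continue the second stage through all of $\mathcal T$. With $q=T-t+1$, put

$$\Phi_t=W_q(S_{t-1},\theta_1),\qquad D_t=\Phi_t-W_q(S_{t-1},\theta_{j(t)}).$$

Let $\psi_a$ be the Laplace transform of arm $a$. The weighted AM–GM inequality gives $\psi_1^{q-1}\psi_a\le(1-1/q)\psi_1^q+\psi_a^q/q$. Inserting this into (8) yields

$$\Phi_t-\mathbb E[\Phi_{t+1}\mid\text{past},\,j(t)]\le D_t/q .$$

During initialization, we instead bound the left side by $\mathbb E\ell_1(R_{1,q-1})\le8(1+\sigma_1)/T$, using Lemma 6(2). We also have $\Phi_1=V_T(\theta_1)$ and $\mathbb E\log S_T=\mathbb E[\Phi_\tau-D_\tau]$. Since $q\ge T/2$ on $\mathcal T$ and $|\mathcal T|\ge T/4$,

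$$\mathrm{Reg}(T)\le8(1+\sigma_1)Kn_0+6\sum_{t\in\mathcal T}\mathbb E(D_t)_+ .\tag{14}$$

**Bounding the gaps.** Coupling rewards through the same exponential variables shows that, for $q\le T$,

$$W_q(x,\theta')-W_q(x,\theta)\le\log_+(\kappa'/\kappa)+(1+\log T)(\sigma'-\sigma)_+ .\tag{15}$$

Write $r_{a,i}=\kappa_ae^{\sigma_aE_{a,i}}$, and let $\bar E_{a,i}$ be the average of the first $i$ of these exponential variables. Define

$$e_{a,n}=\sup_{i\ge n}|\bar E_{a,i}-1|+\min_{i\le n}E_{a,i}.$$

This sequence is nonincreasing in $n$. Doob's inequality for reverse martingales gives $\mathbb Ee_{a,n}^4\le Cn^{-2}$. Moreover,

$$|Y_{a,n}/(n\sigma_a)-1|\le e_{a,n},\qquad0\le\log(\hat\kappa_{a,n}/\kappa_a)\le\sigma_ae_{a,n}.$$

Note that $b_n\le1$ for $n\ge n_0$. We apply (15) to arm 1 and to the played arm, and use the maximizing property of $j(t)$. With $n=N_{j(t)}(t)$, this gives

$$D_t\le(\max_a\sigma_a)(1+\log T)\big(B+b_n+3e_{j(t),n}\big),\qquad B=\sup_{i\ge1}(2e_{1,i}-b_i)_+ .$$

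The indices $i\ge J$ contribute at most $2e_{1,\lceil J\rceil}$ to $B$. A dyadic block $[l,2l)$ with $l<J$ contributes at most $16e_{1,l}^4/b_{2l}^3$, whose mean is $O(J^{-3/4}l^{1/4})$. Summing over the blocks gives $\mathbb EB=O(J^{-1/2})$, so $T\,\mathbb EB=O(K\sqrt J)$.

It remains to sum $b_n+3e_{j(t),n}$ over the rounds. Each pair $(a,n)$ occurs in at most one round. The pairs with $n\le J$ contribute $O(K\sqrt J)$ in expectation. For $n>J$, we use $b_n\le J^{-1/2}$ and $e_{a,n}\le J^{-1/2}+J^{3/2}e_{a,n}^4$. These rounds contribute at most

$$4TJ^{-1/2}+3CKJ^{3/2}\sum_{n>J}n^{-2}=O(K\sqrt J).$$

Since $K\sqrt J=\sqrt{KT}$, substituting into (14) proves part 1.

### E.2 Lower bound

Put $\delta=\frac14\sqrt{K/T}$, so that $\delta\log T\le1/4$. In the base instance, all arms have $\kappa=1$ and $\alpha=1+\delta$. Some arm $b$ has $\mathbb EN_b\le T/K$ there. Obtain $\nu'$ by changing its shape to 1.

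The KL divergence from the law of the history under the base instance to its law under $\nu'$ is at most

$$\frac TK\,h\Big(\frac1{1+\delta}\Big)\le\frac{T\delta^2}{2K}=\frac1{32}.$$

Pinsker's inequality gives $\mathbb E_{\nu'}N_b\le T/K+T/8\le5T/8$.

In $\nu'$, we have $m_b(y)=1+\log y$. For $a\ne b$, $y\ge y_0=T^{1/4}$ and large $T$,

$$m_b(y)-m_a(y)\ge\int_{\sqrt y}^y\frac{1-x^{-\delta}}x\,dx\ge\frac{1-T^{-\delta/8}}4\,m_b(y)\ge\frac{\delta\log T}{64}\,m_b(y).$$

Apply Lemma 8 with $c=\delta\log T/64$ and $p=1/8$. Once $T$ exceeds a universal constant, $y_1\le1024\,T^{3/4}\le T$, so the last term vanishes. The expectation in the lemma is at least $3T/8-T/8=T/4$. Therefore, on $\nu'$,

$$\mathrm{Reg}(T)\ge cT/512=2^{-17}\sqrt{KT}\log T .\qquad∎$$
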